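# Tracing Pareto Frontiers with Few Training Runs: Score-Based Stacking for Many Competing Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Covering the Pareto frontier of $k$ objectives to accuracy $\varepsilon$ with one trained policy per trade-off can require on the order of $\varepsilon^{-(k-1)/2}$ policies. We show that score-based policies avoid this growth when decisions are binary and objectives are bounded and additive across individuals. Given policies produced by an arbitrary trainer at $m$ random trade-offs, a polynomial-time algorithm uses polynomially many noisy outcomes to merge them into $k$ scores. Thresholding these scores matches the trainer at a fresh random trade-off, with expected shortfall $O(k/m)$. For $m\ge k$, this rate is optimal among methods that see features only through the trained policies. We also show that $O(k^2\varepsilon^{-1}\log(1/\varepsilon))$ members of any policy class suffice to match its frontier at every trade-off. When $k$ is fixed and all objectives but one are known exactly, the worst-case number is $\varepsilon^{-k/(k+2)+o(1)}$.

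## 1 Introduction

In lending, content recommendation and the targeting of aid, a single decision affects revenue, cost, well-being and the treatment of many groups. The weights on these objectives are seldom agreed upon before a model is trained, so decision makers need the whole Pareto frontier.

Rolf et al. (2020) contrast two ways of obtaining it. The direct way trains a population of policies, each serving its own trade-off. The score-based way predicts each objective for each individual and thresholds a weighted sum. Scores serve all trade-offs at once, but, as Rolf et al. point out, they need not perform as well as the best policy that could be learned directly. Direct training has its own weakness: for $k$ objectives and accuracy $\varepsilon$, the population can have size of order $\varepsilon^{-(k-1)/2}$.

This paper asks how many directly trained policies are needed if they may be recombined through scores. We work with binary decisions and with bounded objectives that add across individuals. A policy trained at one trade-off reveals something about each individual it sorts, and that information is useful at many other trade-offs.

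Our main result is that $m$ training runs at random trade-offs suffice for expected shortfall $O(k/m)$ at a new trade-off from the same distribution. Nothing is assumed about the trainer. Its policies may be arbitrarily complex, suboptimal, and discontinuous in the trade-off. The merging algorithm needs only the policies' decisions and noisy outcomes, and runs in polynomial time. To our knowledge, the best earlier bound polynomial in $k$ comes from boosting and uses $O(k/\varepsilon^2)$ adaptively chosen policies. We use $O(k/\varepsilon)$ policies, all of which can be trained in parallel.

We then study the limits of methods that see features only through trained policies. When $m\ge k\ge C\log(2m/k)$, even the best choice of $m$ policies cannot improve on $k/m$. For fixed $k$, we determine the exact exponent for matching every trade-off when welfare is the only objective not known exactly.

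## 2 Related Work

### 2.1 Multi-objective Machine Learning

Approximate Pareto sets (Papadimitriou and Yannakakis, 2000) and random scalarization (Knowles, 2006; Paria et al., 2019) produce a portfolio from which one member is selected for each trade-off. Recent work builds such portfolios for language models (Kim et al., 2026). For a fixed number of objectives, portfolio size is governed by the approximation of convex bodies by polytopes (Bronshtein and Ivanov, 1975). We instead combine the members' decisions individual by individual, as in stacking (Wolpert, 1992).

### 2.2 Predictions for Downstream Decisions

Scores that compete with a class of policies on many decision problems are known as omnipredictors (Gopalan et al., 2022, 2023). They can be built by residual boosting (Trevisan et al., 2009; Hébert-Johnson et al., 2018) together with decision calibration (Zhao et al., 2021; Noarov et al., 2023). The closest works are Globus-Harris et al. (2024), who merge given models so as to match each of them, and Gibbs and Tibshirani (2025), who merge classifiers trained on a grid of costs for one binary outcome. Hu et al. (2026) treat multiclass outcomes. Our fitting subroutine comes from this literature. What we add is a fast rate at trade-offs for which no policy was trained.

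The $1/\varepsilon^2$ cost of residual boosting is unavoidable for black-box indistinguishability (Chen et al., 2018), so our results use the weaker goal of deciding well. Alon et al. (2021) obtain a related quadratic saving for boosting a single classifier. Our recursion and use of bagging are in the spirit of Hanneke (2016) and Larsen (2023), and Lemma A.2 is an offset inequality in the sense of Liang et al. (2015).

### 2.3 Incidence Geometry

The fixed-$k$ exponent reduces to a question about points and hyperplanes. Its planar case arises in Heilbronn's triangle problem and was settled by Cohen et al. (2024) and Pohoata (2026). We need it in every dimension, and Appendix D proves it by adapting their methods.

## 3 Problem Setting: Recombining Trained Policies

An individual has features $x$ and an outcome vector $y\in[-1,1]^k$, drawn jointly from a distribution $\mathcal D$. The outcomes may be arbitrarily noisy given $x$. A policy $\pi$ selects the individual with probability $\pi(x)$. A trade-off is a vector $\lambda$ in the probability simplex $\Lambda\subset\mathbb R^k$, with utility
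$$\mathcal U_\lambda(\pi)=\mathbb E[(\lambda\cdot y)\,\pi(x)].$$
Rolf et al. study the case $k=2$, where the objectives are profit and welfare. All functions are assumed measurable.

**Definition 3.1 (Plug-in policy).** For a score vector $f(x)\in[-1,1]^k$, let $\pi^f_\lambda(x)=\mathbb I(\lambda\cdot f(x)\ge0)$.

A *trainer* is any map $\lambda\mapsto h_\lambda$ from trade-offs to policies. If it uses data or randomness, we condition on them.

**Definition 3.2 (Shortfall).** The shortfall of a policy $\pi$ at $\lambda$ is $(\mathcal U_\lambda(h_\lambda)-\mathcal U_\lambda(\pi))_+$.

Because of the positive part, beating the trainer at one trade-off does not compensate for losing to it at another.

**Example 1 (Portfolios).** Let $x=y$ be uniform on the Euclidean unit ball, and let the trainer return optimal policies. The attainable vectors $\mathbb E[y\pi(x)]$ form a ball. A single policy therefore has shortfall at most $\varepsilon$ only on a set of trade-offs of diameter $O_k(\sqrt\varepsilon)$. A portfolio needs $\Omega_k(\varepsilon^{-(k-1)/2})$ members even for mean shortfall $\varepsilon$ under uniform $\lambda$. Randomizing among members does not help, since utility is linear.

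### 3.1 Optimal Recombination with Exact Knowledge

For a finite set $S$ of policies, define
$$f_S=\mathbb E[y\mid (h(x))_{h\in S}],\qquad V_S(\lambda)=\mathbb E(\lambda\cdot f_S)_+ .$$
By the tower rule, $V_S(\lambda)$ is the utility of the plug-in policy of $f_S$, and no policy that reads $x$ only through $S$ does better. Thus $V_S$ is nondecreasing in $S$. It is also 1-Lipschitz in $\lambda$ for the $\ell_1$ norm.

**Definition 3.3 (Library size).** $M_k(\varepsilon)$ is the least $M$ such that, for every $\mathcal D$ and every policy class $\mathcal H$, some $S\subseteq\mathcal H$ with $|S|\le M$ satisfies
$$V_S(\lambda)\ge\sup_{h\in\mathcal H}\mathcal U_\lambda(h)-\varepsilon\quad\text{for all }\lambda\in\Lambda. \tag{1}$$

## 4 Pareto Frontiers with Few Policies

### 4.1 Random Trade-offs

Let $\mu$ be any distribution on $\Lambda$, such as the distribution of preferences among stakeholders.

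**Theorem 4.1 (Stacking rate).** *There are an absolute constant $C$ and an algorithm with the following property, for all $k,m,\mathcal D,\mu$ and every trainer. The algorithm runs the trainer at $m$ independent draws from $\mu$. It returns a score vector $f$, depending on $x$ only through the $m$ resulting policies, with*
$$\mathbb E\int\big(\mathcal U_\lambda(h_\lambda)-\mathcal U_\lambda(\pi^f_\lambda)\big)_+\,d\mu(\lambda)\le\frac{Ck}{m}.$$
*It uses $\mathrm{poly}(k,m)$ fresh examples from $\mathcal D$, further draws from $\mu$, policy evaluations and arithmetic operations. No policy is trained at the further draws.*

The algorithm uses a boosting subroutine $\mathrm{Fit}(\Phi;v_1,\dots,v_q)$, described in Lemma A.1. It returns scores that accurately predict the utilities of the policies in a list $\Phi$. For most $\lambda$, they also predict the utilities of their own plug-in policy and of the plug-in policies of the score vectors $v_1,\dots,v_q$.

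Write $h_j=h_{\lambda_j}$ for the trained policies, and put $N=m+1$ and $T=\lceil\log_2N\rceil$. Run Fit with tolerance $\eta=1/N$ throughout.

1. **Chain.** Set $z_0=0$. For $t=1,\dots,T$, include each index in a set $A_t$ independently with probability $p_t=2^{t-T-2}$, and put
$$z_t=\mathrm{Fit}\big(\{h_j,\ \pi^{z_{t-1}}_{\lambda_j}:j\in A_t\};\ z_{t-1}\big).$$
2. **Bag.** Run the chain $q=N^2$ times independently on the same trained policies, obtaining final scores $v_1,\dots,v_q$.
3. **Merge.** Return $f=\mathrm{Fit}(\varnothing;v_1,\dots,v_q)$.

The proof, given in Appendix A, treats trade-offs as the sample and studies one individual at a time. However complex the policies are, they affect that individual through only $k$ numbers. Hence a predicted improvement at the training trade-offs must largely carry over to unseen ones. Improvements over the previous scores are nonnegative, which makes the error in this transfer of order $k/m$ rather than $\sqrt{k/m}$.

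### 4.2 All Trade-offs

**Corollary 4.2.** *For $\varepsilon\le1/2$, we have $M_k(\varepsilon)=O(k^2\varepsilon^{-1}\log(1/\varepsilon))$.*

*Proof.* Take an $\varepsilon/4$-net of $\Lambda$ in $\ell_1$, with at most $(9/\varepsilon)^k$ points. At each net point choose $h_\lambda\in\mathcal H$ within $\varepsilon/4$ of optimal. Both sides of (1) are 1-Lipschitz, so it suffices to have $V_S(\lambda)\ge\mathcal U_\lambda(h_\lambda)-\varepsilon/4$ on the net.

Apply Theorem 4.1 with $m=\lceil8Ck/\varepsilon\rceil$ and with $\mu$ uniform on the net points that still violate this inequality. By Markov's inequality, some $m$ policies repair at least half of them. Add these policies to $S$, and repeat $O(k\log(1/\varepsilon))$ times. ∎

## 5 Limits of Recombination

### 5.1 Many Objectives

**Theorem 5.1 (Lower bounds).** *Let $m\ge k\ge2$. Consider methods whose policies read $x$ only through $m$ trained policies. They may know $\mathcal D$. Each statement below holds for some $\mathcal D$, $\mu$ and finite class $\mathcal H$, with a trainer that optimizes exactly over $\mathcal H$.*

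*(i) If the training trade-offs are drawn from $\mu$, the expected mean shortfall is at least $(k-1)/(8m)$.*

*(ii) If $k\ge C\log(2m/k)$ for a suitable absolute constant $C$, every choice of $m$ members of $\mathcal H$ leaves mean shortfall at least $k/(112m)$.*

The proof is in Appendix B. Part (ii) implies $M_k(\varepsilon)=\Omega(k/\varepsilon)$ when $\varepsilon$ is below an absolute constant and $k\ge C\log(1/\varepsilon)$.

### 5.2 One Unmeasured Objective

Welfare is often the one objective that is hard to measure. In the YouTube study of Rolf et al., for instance, engagement is observed and quality is predicted. Suppose that $y=(p,w)$, where $p=p(x)\in[-1,1]^{k-1}$ is known and welfare $w$ is not. Let $M^{\mathsf W}_k(\varepsilon)$ be the library size when $f_S$ also conditions on $p$. Then $M^{\mathsf W}_k\le M_k$.

**Theorem 5.2 (Exact exponent).** *For every fixed $k\ge2$, as $\varepsilon\to0$,*
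$$M^{\mathsf W}_k(\varepsilon)=\varepsilon^{-k/(k+2)+o(1)}.$$

The proof is in Appendix C. With two objectives the exponent is $1/2$, the same as for portfolios. With three it is $3/5$ rather than $1$, and it remains below $1$ for every $k$.

## 6 Connections to Fairness Constraints

Matching all weighted sums also matches constrained problems.

**Corollary 6.1.** *If $S$ satisfies (1), then for every $h\in\mathcal H$ there is a randomized policy $\pi$, depending only on $f_S$, with $\mathbb E[y_i\pi]\ge\mathbb E[y_ih]-\varepsilon$ for all $i$.*

*Proof.* The vectors $\mathbb E[y\pi]$ of such policies form a compact convex set $\mathcal C$. By the minimax theorem,
$$\max_{c\in\mathcal C}\min_{\lambda\in\Lambda}\lambda\cdot(c-\mathbb E[yh])=\min_{\lambda\in\Lambda}\big(V_S(\lambda)-\mathcal U_\lambda(h)\big)\ge-\varepsilon.\qquad∎$$

For a group $G$, the two objectives $\pm(\mathbb I(x\in G)-\mathbb P(G))$ measure departure from demographic parity, weighted by group size. With $g\ge1$ possibly overlapping groups, one library of $O(g^2\varepsilon^{-1}\log(1/\varepsilon))$ policies therefore serves every choice of parity tolerances. It matches the profit and welfare of any feasible member of $\mathcal H$ within $\varepsilon$, and exceeds each tolerance by at most $\varepsilon$.

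## 7 Conclusions

Scores and direct training work well together. For binary decisions with bounded additive objectives:

- Scores inherit the performance of any trainer, on average over trade-offs, from $O(k/\varepsilon)$ parallel runs.
- This number cannot be improved by methods that see only the trained policies' decisions.
- The deployed rule is still a threshold on a weighted sum of $k$ scores.

The results have limitations. The polynomial cost of merging is large, and we have not optimized it. Corollary 4.2 and Theorem 5.2 count the policies retained, and finding them may take more runs. For large $k$, our bounds on $M_k(\varepsilon)$ differ by a factor of order $k\log(1/\varepsilon)$. For fixed $k$ with several unmeasured objectives, we show only that the exponent lies between $k/(k+2)$ and $1$.

## A Proof of Theorem 4.1

### A.1 Fitting Scores

For a score vector $z$ and a policy $\phi$, let
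$$\mathrm{err}(z,\phi)=\|\mathbb E[(y-z(x))\phi(x)]\|_\infty\le2.$$
This bounds $|\mathcal U_\lambda(\phi)-\mathbb E[(\lambda\cdot z)\phi]|$ for every $\lambda$.

**Lemma A.1.** *For $\eta\in(0,1)$, there is a randomized procedure $\mathrm{Fit}(\Phi;v_1,\dots,v_q)$ whose output $z$ satisfies*
$$\mathbb E\max_{\phi\in\Phi}\mathrm{err}(z,\phi)\le\eta,\qquad \mathbb E\int\max_{v\in\{z,v_1,\dots,v_q\}}\mathrm{err}(z,\pi^v_\lambda)\,d\mu(\lambda)\le\eta .$$
*It uses $\mathrm{poly}(k,|\Phi|,q,1/\eta)$ samples, operations and evaluations of its inputs. The output reads $x$ only through those inputs.*

*Proof.* Put $\eta'=\eta/7$ and $Q=\lceil4k/\eta'^2\rceil+1$. Start from $z=0$ and run at most $Q$ rounds.

In each round, draw $\lceil\log(Q/\eta')/\eta'\rceil$ fresh trade-offs. The tests are the members of $\Phi$ and the policies $\pi^v_\lambda$, for these trade-offs and $v\in\{z,v_1,\dots,v_q\}$. Use fresh examples to estimate $\mathbb E[(y_i-z_i)\phi]$ for every coordinate $i$ and test $\phi$. By Hoeffding's inequality, polynomially many examples make all estimates in all rounds accurate to $\eta'/4$, except with probability $\eta'$.

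If no estimate exceeds $3\eta'/4$ in absolute value, stop. Otherwise choose one that does, with sign $\sigma$, and replace $z_i$ by $z_i+\sigma\eta'\phi/2$, clipped to $[-1,1]$. When the estimates are accurate, this lowers $\mathbb E\|y-z\|_2^2$ by at least $\eta'^2/4$. That quantity starts at most $k$, so the procedure stops within $Q$ rounds, with every tested error at most $\eta'$.

Call a trade-off bad if the maximum inside the integral exceeds $\eta'$. The probability that some round misses a bad set of $\mu$-measure above $\eta'$ is at most $\eta'$. Outside the two failure events, the integral is at most $\eta'+2\eta'$. The failures contribute at most $4\eta'$ to either expectation. ∎

### A.2 Improvements Transfer Across Trade-offs

For $v,z\in[-1,1]^k$, define
$$B_\lambda(v,z)=(\lambda\cdot z)\big(\mathbb I(\lambda\cdot z\ge0)-\mathbb I(\lambda\cdot v\ge0)\big).$$
This is the improvement that $z$ predicts from overruling $v$. For fixed $v$ it equals either $(\lambda\cdot z)_+$ or $(-\lambda\cdot z)_+$. It therefore lies in $[0,1]$ and is 1-Lipschitz in $z$ for the sup norm.

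**Lemma A.2.** *Fix $v$ and finitely many trade-offs $(\lambda_j)_{j\in Y}$. Let $A\subseteq Y$ contain each index independently with probability $p\le1/2$. Then*
$$\mathbb E\sup_{z\in[-1,1]^k}\Big[\frac1p\sum_{j\in A}B_{\lambda_j}(v,z)-\frac{3}{2(1-p)}\sum_{j\in Y\setminus A}B_{\lambda_j}(v,z)\Big]\le\frac{67k}{p}.$$

*Proof.* Write $B_j(z)=B_{\lambda_j}(v,z)$ and $c=\frac98\cdot\frac p{1-p}$. For $E\subseteq Y$, let $X_E=|E\cap A|-c|E\setminus A|$. With $a=1/20$, the inequality $e^s\le1+s+s^2$ for $|s|\le1$ gives
$$pe^a+(1-p)e^{-ac}\le1+pa\big(-\tfrac18+a(1+\tfrac{81}{64})\big)\le1.$$
So $\mathbb Ee^{aX_E}\le1$. The maximum of $X_E$ over $n$ fixed sets therefore has expectation at most $20\log n$.

For $s\in(0,1)$, take an $s/8$-net of the cube with at most $(9/s)^k$ points. Let $Z_s$ be the maximum of $X_E$ over the sets $E=\{j:B_j(z')>7s/8\}$, where $z'$ ranges over the net. Then $\mathbb EZ_s\le20k\log(9/s)$.

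For any $z$, the set belonging to a nearest net point contains $\{j:B_j(z)>s\}$ and is contained in $\{j:B_j(z)>3s/4\}$. Hence
$$|\{j\in A:B_j(z)>s\}|\le c\,|\{j\in Y\setminus A:B_j(z)>3s/4\}|+Z_s .$$
Integrating over $s$ gives, for all $z$ simultaneously,
$$\sum_{j\in A}B_j(z)\le\frac{4c}3\sum_{j\in Y\setminus A}B_j(z)+\int_0^1Z_s\,ds.$$
The last term has expectation at most $20k(1+\log9)\le67k$. Divide by $p$. ∎

### A.3 Each Stage Contracts the Shortfall

Add a test trade-off $\lambda_0\sim\mu$, forming a pool $J=\{0,\dots,m\}$ of $N$ independent trade-offs. Given the pool, define
$$d_t(j)=\mathcal U_{\lambda_j}(h_j)-\mathbb E\,\mathcal U_{\lambda_j}(\pi^{z_t}_{\lambda_j}),$$
where the expectation is over a chain run on $J\setminus\{j\}$. Let $R_t=\mathbb E(d_t(j))_+$, averaged over the pool. This does not depend on $j$, and $R_0\le1$.

**Lemma A.3.** $R_t\le\frac13R_{t-1}+4\eta+90k/(p_tN)$.

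*Proof.* Fix the pool, which determines the set $G=\{j:d_t(j)>0\}$. For the analysis, run a chain on all of $J$. Conditional on never using $j$ through a given stage, it has the law of a chain on $J\setminus\{j\}$ through that stage.

Write $v=z_{t-1}$, $z=z_t$ and $\beta_j=\mathbb E_xB_{\lambda_j}(v(x),z(x))$. Let $Y$ consist of the indices in $G$ that were not used before stage $t$. Each $j\in G$ belongs to $Y$ with the same probability, which is at least $1-\sum_rp_r\ge1/2$.

Suppose that $j\in Y\cap A_t$. Since $\pi^z_{\lambda_j}$ maximizes predicted utility pointwise,
$$\beta_j\ge\mathbb E_x[(\lambda_j\cdot z)(h_j-\pi^v_{\lambda_j})].$$
Both policies on the right are in the list given to Fit, and $A_t$ is independent of $v$. Thus
$$\mathbb E[\beta_j\mid j\in Y\cap A_t]\ge d_{t-1}(j)-2\eta. \tag{2}$$

Suppose instead that $j\in Y\setminus A_t$. We always have
$$\beta_j\le\mathcal U_{\lambda_j}(\pi^z_{\lambda_j})-\mathcal U_{\lambda_j}(\pi^v_{\lambda_j})+\mathrm{err}(z,\pi^z_{\lambda_j})+\mathrm{err}(z,\pi^v_{\lambda_j}).$$
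For every $j\in J$, let $e_j\ge0$ be the expected sum of the last two terms for a chain run on $J\setminus\{j\}$. Then
$$\mathbb E[\beta_j\mid j\in Y\setminus A_t]\le d_{t-1}(j)-d_t(j)+e_j. \tag{3}$$
That chain is independent of $\lambda_j$, so Lemma A.1 gives $\mathbb Ee_j\le2\eta$ after averaging over the pool.

Condition on the first $t-1$ stages and on $x$. This fixes $Y$ and $v(x)$, so Lemma A.2 applies. Its supremum accounts for the dependence of $z(x)$ on $A_t$. Removing the conditioning and inserting (2) and (3) gives
$$\sum_{j\in G}\Big[d_{t-1}(j)-2\eta-\tfrac32\big(d_{t-1}(j)-d_t(j)+e_j\big)\Big]\le\frac{134k}{p_t}.$$
By the definition of $G$, it follows that
$$\sum_{j\in J}(d_t(j))_+\le\frac13\sum_{j\in J}(d_{t-1}(j))_++\frac43\eta N+\sum_{j\in J}e_j+\frac{90k}{p_t}.$$
Average over the pool and divide by $N$. ∎

### A.4 Bagging and Merging

Since $1/p_t=4\cdot2^{T-t}$, Lemma A.3 yields
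$$R_T\le3^{-T}+6\eta+\frac{360k}{N}\sum_{i\ge0}(2/3)^i\le\frac{1080k+7}{N}.$$

For each bagged score $v_i$, we have $\mathbb E_x[(\lambda\cdot f)\pi^f_\lambda]\ge\mathbb E_x[(\lambda\cdot f)\pi^{v_i}_\lambda]$. Therefore
$$\mathcal U_{\lambda_0}(\pi^f_{\lambda_0})\ge\frac1q\sum_{i=1}^q\mathcal U_{\lambda_0}(\pi^{v_i}_{\lambda_0})-2\max_{v\in\{f,v_1,\dots,v_q\}}\mathrm{err}(f,\pi^v_{\lambda_0}).$$
Given the pool, the average has mean $\mathcal U_{\lambda_0}(h_0)-d_T(0)$ and standard deviation at most $1/N$. The maximum has expectation at most $\eta$. So the expected shortfall is at most $R_T+3/N\le1090k/N$.

There are $qT+1$ calls to Fit, and each appends polynomially many instructions to the program computing the scores. This proves the resource bounds. ∎

## B Proof of Theorem 5.1

**(i)** Let $x=y$ consist of independent uniform signs, and let $\mathcal H=\{\mathbb I(y_i=1):i\le k\}$. Let $\mu$ give mass $1/(2m)$ to each of the first $k-1$ vertices of $\Lambda$, and the remaining mass to the last. Each of the first $k-1$ vertices is missed by all $m$ draws with probability at least $1/2$. At a missed vertex the trainer earns $1/2$, while any function of the trained policies earns $0$. The expected mean shortfall is thus at least $(k-1)/(8m)$.

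**(ii)** Split the objectives into $k_1=\lfloor k/2\rfloor$ signal coordinates and $k_2=k-k_1$ address coordinates. Put $G=\lceil2m/k_1\rceil\le7m/k$.

Choose sets $T_1,\dots,T_G$ of address coordinates with $|T_g|\le0.6k_2$ and $|T_g\setminus T_{g'}|\ge0.2k_2$ for $g\ne g'$. By Hoeffding's inequality, uniformly random sets fail with probability at most $G^2e^{-k_2/200}$. This is below $1$ under the hypothesis.

An individual has a uniform group $g\le G$ and independent uniform signs $\sigma_1,\dots,\sigma_{k_1}$. The signal outcomes are these signs. The address outcomes are $0$ on $T_g$ and $-1$ elsewhere.

Let $\lambda_{g,i}$ put weight $1/4$ on signal coordinate $i$ and spread weight $3/4$ uniformly over $T_g$. Then $\lambda_{g,i}\cdot y=\sigma_i/4$ in group $g$. In every other group, $\lambda_{g,i}\cdot y\le\sigma_i/4-1/4\le0$.

Let $\mathcal H$ consist of the policies $h_{g,i}=\mathbb I(\text{group }g,\ \sigma_i=1)$, and let $\mu$ be uniform on the $\lambda_{g,i}$. The policy $h_{g,i}$ is optimal at $\lambda_{g,i}$ and earns $1/(8G)$. Any function of the other members of $\mathcal H$ is independent of $\sigma_i$ within group $g$, so it earns at most $0$. Since $|\mathcal H|\ge2m$, the mean shortfall is at least $1/(16G)\ge k/(112m)$. ∎

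## C Proof of Theorem 5.2

Constants may now depend on $k$. A *$\delta$-separated system* is a list of pairs $(\xi_j,p_j)\in[0,1]^{k-1}\times[-1,1]^{k-1}$ such that
$$|(\xi_i-\xi_j)\cdot p_j|\ge\delta\quad\text{whenever }i\ne j.$$
The following lemma is proved in Appendix D.

**Lemma C.1.** *For fixed $k\ge2$, the largest $\delta$-separated system has $\delta^{-k/2+o(1)}$ members as $\delta\to0$.*

### C.1 Lower Bound

Take a largest $\delta$-separated system, of size $N$. An individual has a uniform group $i\le N$, an independent uniform sign $\sigma$, and outcomes
$$y=\tfrac1k\,(p_i,\ -\xi_i\cdot p_i+\delta\sigma).$$
Let $\lambda_j$ be proportional to $(\xi_j,1)$. In group $i$,
$$\lambda_j\cdot y=c_j\big((\xi_j-\xi_i)\cdot p_i+\delta\sigma\big),\qquad c_j\ge k^{-2}.$$
An optimal policy $h_j$ selects group $i\ne j$ when $(\xi_j-\xi_i)\cdot p_i>0$, and selects within group $j$ when $\sigma=1$.

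Let $\mathcal H=\{h_1,\dots,h_N\}$. Within group $j$, the known objectives and all policies other than $h_j$ are constant. Omitting $h_j$ therefore costs at least $\delta/(2k^2N)$ at $\lambda_j$.

For small $\eta>0$, take $\delta=\varepsilon^{2/(k+2)-\eta}$. By Lemma C.1 this cost exceeds $\varepsilon$ when $\varepsilon$ is small, so all $N=\delta^{-k/2+o(1)}$ policies are needed. Let $\eta\to0$.

### C.2 Upper Bound

Use the net and the policies $h_\lambda$ from Corollary 4.2, identifying each net point with its policy. Put $\mathrm{gap}_S(\lambda)=\mathcal U_\lambda(h_\lambda)-V_S(\lambda)$. This is at most $1$, nonincreasing in $S$, and nonpositive when $\lambda\in S$. We must bring it to at most $\varepsilon/4$ on the net.

Let $L=\lceil C_1\log(1/\varepsilon)\rceil$ for a large constant $C_1$, and let $\kappa=1/(16(L+2))$. We work in $O(L^2)$ phases. A phase starts with a set $S_0$ whose gaps are at most $(1+\kappa)\varepsilon'$, where $\varepsilon'\ge\varepsilon/4$, and lowers them to at most $\varepsilon'$.

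Call a set $J$ of net points *essential* if $\mathrm{gap}_{S_0\cup(J\setminus\{\lambda\})}(\lambda)>\varepsilon'$ for every $\lambda\in J$. Subsets of essential sets are essential.

**Lemma C.2.** *Every essential set has at most $N^*=\varepsilon^{-k/(k+2)-o(1)}$ members, uniformly over instances and phases.*

The theorem follows by the sampling argument of Clarkson (1995). Draw $n+1$ points independently and uniformly from the net points whose gaps still exceed $\varepsilon'$. Consider the draws whose gaps exceed $\varepsilon'$ given $S_0$ and all the other draws. They are distinct and form an essential set. By symmetry, the last draw is among them with probability at most $N^*/(n+1)$. So some $n=\lceil2N^*\rceil$ policies repair half of the remaining points. A phase needs $O(L)$ repetitions, and the library has size $O(L^3N^*)$.

*Proof of Lemma C.2.* Write $\lambda_j=(a_j,\tau_j)$, where $\tau_j$ is the weight on welfare. Let $w_S$ be the welfare coordinate of $f_S$. Since $p$ is known, every gap at $\lambda_j$ is at most $2\tau_j$, so $\tau_j\ge\varepsilon/8$. At the cost of a factor $O(L)$ in $N=|J|$, assume that all $\tau_j$ lie in one interval $[\tau,2\tau]$. Put $\xi_j=\tau a_j/\tau_j\in[0,1]^{k-1}$.

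*Gains.* For $A\subseteq J$, define the random function
$$\gamma(s)=\mathbb E\big[(s+\tau w_{S_0\cup A})_+\mid p,(h(x))_{h\in S_0}\big]-(s+\tau w_{S_0})_+ .$$
It is nonnegative by Jensen's inequality, and it is 1-Lipschitz. It is nondecreasing up to $s=-\tau w_{S_0}$ and nonincreasing afterwards, so its superlevel sets are intervals. Moreover,
$$V_{S_0\cup A}(\lambda_j)-V_{S_0}(\lambda_j)=(\tau_j/\tau)\,\mathbb E\gamma(\xi_j\cdot p).$$
This gain exceeds $\varepsilon'$ for $j\in A$. By essentiality, it is at most $\kappa\varepsilon'$ for $j\notin A$. Thus
$$\mathbb E\gamma(\xi_j\cdot p)\ge\varepsilon'/2\quad(j\in A),\qquad \mathbb E\gamma(\xi_j\cdot p)\le\kappa\varepsilon'\quad(j\notin A). \tag{4}$$

*Exposed indices.* Call $j$ exposed if, for some $p_j\in[-1,1]^{k-1}$, at most $L$ indices $i\in J$ satisfy $|(\xi_i-\xi_j)\cdot p_j|\le\delta$. These relations define a digraph on the exposed indices with out-degrees below $L$, ignoring loops. It has an independent set containing a $1/(2L)$ fraction of them, and that set is a $\delta$-separated system.

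Fix $a>k/2$. By Lemma C.1, for $\delta<1$ at most $2C_aL\delta^{-a}$ indices are exposed. Define $\delta$ by $N=4C_aL\delta^{-a}$. If $\delta\ge1$, then $N=O(L)$ and we are done. Otherwise at least half the indices are unexposed.

*A balanced split.* A slab set is a set $\{i\in J:\xi_i\cdot p\in I\}$, for a vector $p$ and an interval $I$. There are $(N+1)^{O(k)}=\varepsilon^{-O(1)}$ slab sets. For uniformly random $A$, a fixed set $E$ violates
$$|E\cap A|\le2|E\setminus A|+L \tag{5}$$
with probability $e^{-\Omega(L)}$. We can therefore choose $A$ so that (5) holds for all slab sets, and so that the set $A'$ of unexposed members of $A$ has size at least $N/4$.

Integrating (5) over the superlevel sets of $\gamma$, up to the largest value attained on $A'$, gives
$$\sum_{j\in A'}\gamma(\xi_j\cdot p)\le2\sum_{i\notin A}\gamma(\xi_i\cdot p)+L\max_{j\in A'}\gamma(\xi_j\cdot p).$$
For $j\in A'$ and any $p$, the slab $\{i:|(\xi_i-\xi_j)\cdot p|\le\delta\}$ has more than $L$ members. By (5), one of them lies outside $A$. So the maximum above is at most $\delta+\sum_{i\notin A}\gamma(\xi_i\cdot p)$.

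Taking expectations and using (4),
$$N\varepsilon'/8\le(L+2)\kappa N\varepsilon'+L\delta .$$
Hence $\delta\ge N\varepsilon/(64L)$. Substituting into the definition of $\delta$ gives $N=O(L\,\varepsilon^{-a/(a+1)})$. Let $a\downarrow k/2$. ∎

## D Points and Hyperplanes

We prove Lemma C.1. The case $k=2$ concerns separated points in an interval and is immediate, so let $n=k-2\ge1$. Notation in this appendix is local.

### D.1 Construction

We apply the trace-zero construction of Pohoata (2026) to vectors. Fix a totally real number field of degree $r\ge2$, viewed inside $\mathbb R$. Take all $n$-tuples $\alpha$ of algebraic integers in the field whose conjugates are at most $X$ in absolute value. Take also all algebraic integers $t$ of trace zero whose conjugates are at most $X^2$ in absolute value. Lattice point counting gives order $X^{rn+2(r-1)}=X^{rk-2}$ choices of $(\alpha,t)$.

Set $\xi=(\alpha/X,\ (\alpha\cdot\alpha+t)/X^2)$ and $p=(-2\alpha/X,\ 1)$. For distinct choices,
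$$X^2(\xi'-\xi)\cdot p=(\alpha'-\alpha)\cdot(\alpha'-\alpha)+t'-t.$$
This algebraic integer is nonzero, because it has positive trace if $\alpha\ne\alpha'$ and equals $t'-t$ otherwise. Its norm has absolute value at least $1$ and its conjugates are $O(X^2)$. Its absolute value is therefore $\Omega(X^{-2(r-1)})$.

After translating and rescaling by constants, we have a $\delta$-separated system with $\delta\asymp X^{-2r}$ and order $\delta^{-k/2+1/r}$ members. The degree $r$ can be arbitrarily large.

### D.2 Choosing a Scale

The upper bound follows the plan of Cohen et al. (2024): find a window with many coarse incidences, then carry them to a fine scale by Fourier analysis. We choose the window by nearly maximizing a subgradient, an idea familiar from Preiss (1990).

Let $e_1,e_2$ be the standard basis of $\mathbb R^2$. For $f:\mathbb R^2\to\mathbb R$ and $q=(s,t)$, put $\rho_q=1-s-t$ and
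$$m_q(\rho)=\tfrac12f(q+\rho e_1)+\tfrac12f(q+\rho e_2)-f(q).$$

**Lemma D.1.** *Let $f\ge0$ be Lipschitz, with $f(0)=0$ and $f=a$ on the line $s+t=1$. For any $0<\kappa<a$ and $0<\theta<1$, there are $q$ and $0<r<\rho_q$ such that*
$$m_q(\rho)\ge\kappa\rho-\theta r\quad\text{for }0\le\rho\le\rho_q, \tag{6}$$
$$f(q+re_1)+f(q+re_2)-f(q+re_1+re_2)-f(q)\le\theta r. \tag{7}$$

*Proof.* Let $K\ge1$ be a Lipschitz constant and put $\beta=(a-\kappa)/5$. Call $\ell$ a subgradient at $q$ if $f(q+y)\ge f(q)+\ell\cdot y-o(|y|)$. Then $|\ell|\le K$. Write $\bar\ell=(\ell_1+\ell_2)/2$. Call $q$ *good* if $\rho_q>0$ and $m_q(\rho)>\kappa\rho$ for all $0<\rho\le\rho_q$.

Minimize $f(q)-(\kappa+4\beta)(s+t)+\beta\sqrt{1+|q|^2}$ over $s+t\le1$. This function is coercive, equals $\beta$ at the origin, and is at least $2\beta$ on the boundary. A minimizer is therefore interior. It is good and has a subgradient $\ell_0$ with $\bar\ell_0\ge\kappa+3\beta$.

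Fix $c=(M,M)$ with $M\ge K+1+K^2/(4\beta)$. Let $\Gamma$ be the supremum of $|\ell+c|$ over subgradients at good points. Put $\theta'=\theta/4$ and $d=\theta'/(4K)$. We will choose $\gamma$ small, then $R$ large, then $\sigma$ small.

Take a good point $q$ with a subgradient $\ell$ such that
$$\Gamma':=|\ell+c|\ge\max(\Gamma-\sigma,\ |\ell_0+c|).$$
Expanding the squares gives $\bar\ell\ge\kappa+2\beta$. Also $\Gamma'\ge1$. Define
$$e=(\ell+c)/\Gamma',\qquad G_r(y)=\frac{f(q+ry)-f(q)}r-\ell\cdot y.$$
Each $G_r$ is $2K$-Lipschitz and vanishes at $0$. Its negative part tends to zero uniformly on bounded sets as $r\to0$.

*Nearby points are almost good.* Fix $\gamma'>0$ and a bounded set of $y$. The subgradient inequality gives $\rho_0\in(0,\rho_q)$ such that, for small $r$, we have $G_r(y+\tau e_i)\ge-\gamma'-\beta\tau$ whenever $0\le r\tau\le\rho_0$. If $G_r(y)\le\gamma'$, then $q'=q+ry$ satisfies
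$$m_{q'}(\rho)\ge(\kappa+\beta)\rho-2\gamma'r\ \ (0\le\rho\le\rho_0),\qquad m_{q'}(\rho)>\kappa\rho\ \ (\rho_0\le\rho\le\rho_{q'}). \tag{8}$$
The second inequality holds for small $r$ by continuity, compactness and the goodness of $q$.

*Flatness.* We claim that for small $r$, $G_r(y_1)\le\theta'$ at each of the four points $y_1\in Re+\{0,1\}^2$. Suppose that $G_r(y_1)>\theta'$, and put
$$\psi(v)=(\Gamma'+2\sigma)|v|-\Gamma'e\cdot v\ge2\sigma|v|.$$
Since $\psi(y_1)=O(\Gamma/R+\sigma R)$, we can arrange that $\psi(y_1)\le\gamma/2$.

Minimize $G_r(y)+\psi(y_1-y)$ on the ball of radius $R+2+\gamma/\sigma$ about $y_1$. This ball contains $0$, and $G_r\ge-\gamma/2$ on it for small $r$. A minimizer $y$ thus has $G_r(y)\le\gamma$ and $\psi(y_1-y)\le\gamma$. In particular, it is at distance at least $1$ from the boundary. Taking $\gamma\le\theta'/2$, the Lipschitz bound gives $|y_1-y|\ge d$.

The unit vector $e'$ along $y_1-y$ satisfies $|e-e'|^2\le2\gamma/d$. So for small $\gamma$ and $\sigma$, the vector
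$$\zeta=\nabla\psi(y_1-y)=(\Gamma'+2\sigma)e'-\Gamma'e$$
has norm at most $\beta/2$. By minimality, for $|h|\le d/2$,
$$G_r(y+h)\ge G_r(y)+\zeta\cdot h-O(\Gamma|h|^2/d).$$
Hence $\ell+\zeta$ is a subgradient at $q'=q+ry$. Also $m_{q'}(\rho)>\kappa\rho$ for $0<\rho\le\tau_0r$, where $\tau_0>0$ depends only on $\beta,d,\Gamma$. If $\gamma<\beta\tau_0/2$, then (8) with $\gamma'=\gamma$ covers all larger $\rho$. So $q'$ is good. But $|\ell+\zeta+c|=\Gamma'+2\sigma>\Gamma$, a contradiction.

The point $q+rRe$ now satisfies (6), by (8) with $\gamma'=\theta'$. It satisfies (7) because $|G_r|\le\theta'$ at the four corners. ∎

### D.3 Upper Bound

Pass to a constant fraction of the system in which the same coordinate of $p_j$ is largest in absolute value, and divide $p_j$ by that coordinate. Each member becomes a triple $\omega=(x,g,z)$, consisting of a point $(x,z)\in[0,1]^n\times[0,1]$ and a slope $g\in[-1,1]^n$. Distinct members satisfy $|\Delta(\omega,\omega')|\ge\delta$, where
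$$\Delta(\omega,\omega')=z'-z-g\cdot(x'-x).$$
Suppose the bound fails. Then along a sequence $\delta\to0$ there are systems of size $\delta^{-a+o(1)}$ with $a>k/2$. The exponent $a$ is finite because the points are $\Omega(\delta)$-separated.

*Cells.* A $(u,w)$-cell is specified by three choices:

- a grid cube of side $u$ for $x$, with corner $x_0$;
- a grid cube of side $w$ for $g$, with corner $g_0$;
- a grid interval of length $uw$ for $z-g_0\cdot(x-x_0)$.

Rescaling these coordinates to unit cubes preserves the form of $\Delta$ and divides it by $uw$. In particular, $|\Delta|=O(uw)$ within a cell, and a cell with $uw=\delta$ holds $O(1)$ members.

Let $U\ge u$, $W\ge w$ and $Z\ge uW$. For fixed $\omega$, the set of $\omega'$ with $|x'-x|=O(U)$, $|g'-g|=O(W)$ and $|\Delta(\omega,\omega')|=O(Z)$ meets
$$O\big((U/u)^n\,(W/w)^n\,Z/(uw)\big) \tag{9}$$
cells. Indeed, once the two cubes are fixed, the third coordinate of $\omega'$ equals a constant plus $\Delta(\omega,\omega')+(g-g_0)\cdot(x'-x_0)$.

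For $q=(s,t)\in\mathbb R^2$, a $q$-cell is a $(\delta^s,\delta^t)$-cell. By (9), it meets $O(\delta^{-O(|q-q'|)})$ of the $q'$-cells.

*Uniformization.* Classify members by the dyadic size of their $q$-cells, for a slowly growing finite set of rational $q$. Keep the largest class $\Omega$, which has size $\delta^{-a+o(1)}$, and let $\nu$ be its uniform probability measure. Along a subsequence there is $f\ge0$ such that, for every rational $q$,
$$\Omega\text{ meets }\delta^{-f(q)+o(1)}\text{ of the }q\text{-cells, each of mass at most }\delta^{f(q)-o(1)}. \tag{10}$$
By the comparison of cells, $f$ extends to a Lipschitz function and (10) holds uniformly on compact sets. Also $f(0)=0$, and $f=a$ when $s+t=1$.

Choose $\gamma\in(0,1)$ with $\kappa=k/2+\gamma<a$, and let $\theta=\gamma/3$. Take $q$ and $r$ from Lemma D.1. From now on, use rescaled coordinates inside each $q$-cell $Q$. Distinct members of $Q$ then have $|\Delta|\ge b_*:=\delta^{\rho_q}$. Define a measure on $\mathbb R$ by
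$$\chi(E)=\sum_Q\int_{Q\times Q}\int_{[1,2]^2}\mathbb I\big(\alpha\alpha'\Delta(\omega,\omega')\in E\big)\,d\alpha\,d\alpha'\,d\nu(\omega)\,d\nu(\omega').$$

For $b=\delta^\rho\le1$, divide each $Q$ into *point cells* using cubes of side $b$ in $(x,z)$. Divide it also into *plane cells* using cubes of side $b$ in $(g,\ z-g\cdot x)$. By (9), each point cell meets $O(1)$ of the $(q+\rho e_1)$-cells, and conversely. The same holds for plane cells and $(q+\rho e_2)$-cells. The intersection of a point cell and a plane cell meets $O(1/b)$ of the $(q+\rho e_1+\rho e_2)$-cells.

*Many coarse incidences.* Take $b=\delta^r$. Discard the occupied point cells and plane cells whose mass is below a quarter of the respective average. At least half the mass survives. By (10), at least $b\,\delta^{-f(q+re_1+re_2)+o(1)}$ pairs of a surviving point cell and a surviving plane cell intersect.

For such a pair, $\Delta(\omega,\omega')=O(b)$ whenever $\omega$ is in the plane cell and $\omega'$ is in the point cell. The product of the two masses is at least $\delta^{f(q+re_1)+f(q+re_2)+o(1)}$. Hence (7) gives a constant $C$ with
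$$\chi([-Cb,Cb])\ge b\,\delta^{f(q)+\theta r+o(1)}. \tag{11}$$

*Fourier decay.* We use the double large sieve of Bombieri and Iwaniec (1986) in the following form. For finite positive measures $\sigma_1,\sigma_2$ on a fixed ball of $\mathbb R^k$ and $T\ge1$,
$$\Big|\iint e^{iTX\cdot Y}\,d\sigma_1(X)\,d\sigma_2(Y)\Big|^2=O\Big(T^k\sum_I\sigma_1(I)^2\sum_I\sigma_2(I)^2\Big),$$
where $I$ ranges over grid cubes of side $1/T$.

Apply this in each $Q$ to $X=\alpha'(1,x',z')$ and $Y=\alpha(g\cdot x-z,-g,1)$, for which $X\cdot Y=\alpha\alpha'\Delta$. A cube determines $\alpha'$, or $\alpha$, to within $1/T$. So the two sums are $O(1/T)$ times the sums of squared masses of the point cells and plane cells at scale $1/T$.

Sum over $Q$ by Cauchy–Schwarz. For $T=\delta^{-\rho}\le1/b_*$, (10) and (6) give
$$|\widehat\chi(T)|\le T^{k/2-1}\,\delta^{f(q)+m_q(\rho)-o(1)}\le H\,T^{-1-\gamma},\qquad H=\delta^{f(q)-\theta r-o(1)}.$$
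For $|T|\le1$, the total mass gives $|\widehat\chi(T)|\le H$. For $T>1/b_*$, bounding the squared masses by those at scale $b_*$ gives $|\widehat\chi(T)|=O(HT^{-1-\gamma}(b_*T)^\kappa)$.

Convolve $\chi$ with $b_*^{-1}\phi(\cdot/b_*)$, where $\phi$ is a smooth probability density supported in $(-1,1)$. The resulting density $\varrho$ has Fourier transform $O(H(1+|T|)^{-1-\gamma})$. It is therefore $\gamma$-Hölder with constant $O(H)$.

By separation, only the terms $\omega=\omega'$ contribute to $\varrho(0)$. Applying (6) at $\rho=\rho_q$, where $f=a$,
$$\varrho(0)=O\big(1/(|\Omega|b_*)\big)=O(Hb_*^{\kappa-1})=O(Hb^\gamma).$$
Since $b_*\le b$, it follows that
$$\chi([-Cb,Cb])\le\int_{-(C+1)b}^{(C+1)b}\varrho=O(Hb^{1+\gamma}).$$
Comparing with (11) as $\delta\to0$ gives $\gamma\le2\theta$, which contradicts $\theta=\gamma/3$. This proves Lemma C.1. ∎
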